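# On Overlays of Generalized Records and Decidable Entailment in Role Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Role logic uses spatial conjunction ⊛ to concatenate records at one object. Applying it to the whole heap gives the *overlay* [R₁] ⊛ [R₂], which asks for a partition of the edges such that every object is an R₁-record in one part and an R₂-record in the other. We ask for which records it is decidable whether a sentence entails an overlay. Heaps are finite, and the two parts share all unary predicates.

We answer the question for every class of record pairs that contains simple edge-counting constraints and is closed under case distinction and under conjunction on disjoint fields. For premises in two-variable logic with counting, entailment is decidable throughout such a class iff its pairs satisfy an exchange condition modelled on network flows. The same condition determines whether negated overlays can be eliminated using auxiliary predicates, and whether overlays are invariant under two-variable equivalence. If fields are partial functions, and neither premises nor records can compare the endpoints of edges, the boundary is a weaker exchange condition modelled on matchings. Both conditions are decidable.

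**Keywords:** Records, Role Logic, Spatial Conjunction, Two-Variable Logic with Counting, Jump Systems, Graph Factors

## 1 Introduction

Kuncak and Rinard [1] describe the neighborhood of a heap object by a *generalized record*, a formula that constrains its outgoing and incoming edges. They concatenate records with a spatial conjunction ⊛ that splits relations in two. They also show that ⊛ can be eliminated in first-order logic with counting when its operands have quantifier depth one. Their base logic RL² is a variable-free form of two-variable logic with counting, C².

**Overlays.** A data structure invariant speaks about all objects, so it has the form [R], meaning ∀x.R(x). Two data structures that share objects but not edges are described by the *overlay* [R₁] ⊛ [R₂]. An overlay is in general stronger than [R₁ ⊛ R₂], because the two endpoints of an edge must agree on the part that receives it.

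The operands of an overlay have depth two. Satisfiability of such a formula is decidable [1, Section 8.2], whereas unrestricted use of ⊛ at depth two is undecidable [2]. Neither fact tells us for which records an overlay can be *verified*:

> For which R₁ and R₂ can one decide whether a given sentence φ entails [R₁] ⊛ [R₂]?

**A first look at the answer.** For a finite set N of natural numbers, let R₁ say that the number of incoming f-edges lies in N, and let R₂ be true. Consider the least admissible class (Definition 3) containing this pair. Entailment behaves as follows, where "undecidable" means undecidable for some fixed overlay in the class.

| N | C² premises | identity-free premises, functional fields |
|---|---|---|
| an interval | decidable | decidable |
| {n, n+2, …, n+2m} with m ≥ 1 | undecidable | decidable |
| any other set, such as {0,2,3} | undecidable | undecidable |

**Contributions.**

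1. We determine the admissible classes for which entailment from C² premises is decidable (Theorem 4).
2. We show that these are exactly the admissible classes whose negated overlays can be eliminated using auxiliary predicates, and exactly those whose overlays respect C²-equivalence.
3. We determine the admissible classes for which entailment is decidable when fields are partial functions and all formulas are identity-free (Theorem 5).

**Outline.** Section 2 defines overlays. Section 3 states the two classifications. Sections 4 and 5 prove the first, and Section 6 proves the second. Sections 7–9 discuss scope and related work and conclude. Proofs not given in the text are in the Appendix.

## 2 Records and Overlays

A *heap* is a finite nonempty set of objects with unary predicates and binary predicates, the latter called *fields*. If f(u,v) holds, then (f,u,v) is an *edge* with name f, a *tail* at u and a *head* at v. Tails and heads are the *ends* of edges. A heap is *functional* if every field is a partial function.

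The formula F₁ ⊛ F₂ holds if the edges can be partitioned into parts 1 and 2 that satisfy F₁ and F₂ respectively. Both parts keep all objects and all unary predicates. Thus unary predicates are non-splittable in the sense of [1, Section 8.1].

A *record* is a formula R(x) built with boolean connectives and ⊛ from atoms A(x) and formulas ∃^{≥k}y.P. Here P is a boolean combination of atoms f(x,y), f(y,x), A(y) and x=y that is false whenever all its field atoms are false. In role logic notation we write card^{≥k}P, with f, ~f and A for the first three kinds of atom. The fields, slots, identities, records and inverse records of [1] are all records in this sense, once shorthands are expanded.

A record is *identity-free* if it is a boolean combination of atoms A(x) and formulas card^{≥k}(f ∧ T) and card^{≥k}(~f ∧ T), with T a boolean combination of unary predicates. Such a record counts ends, but cannot tell whether two edges lead to the same object. An *identity-free sentence* is a boolean combination of sentences ∃^{≥k}x.R with R identity-free.

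For a *pair* Π = (R₁,R₂) of records, let Ω_Π be the overlay [R₁] ⊛ [R₂]. Satisfiability and entailment refer to finite heaps throughout. Finite satisfiability of C² is in NEXPTIME [3].

**Example 1.** Let R_k be card^{=k} f ∧ card^{=k} ~f. Then [R₂] entails [R₁] ⊛ [R₁]. This is a case of König's theorem: a relation with all in-degrees and out-degrees two is a disjoint union of two permutations.

**Local choices.** Fix Π and a heap, and let E be the set of non-loop edges whose names occur in Π. Suppose we split the edges incident with an object v, including its loops, so that R₁ holds at v in part 1 and R₂ holds at v in part 2. Encode this split by the vector in ℤ^E that is +1 on the outgoing edges of v in part 1, −1 on its incoming edges in part 1, and 0 elsewhere. Let J_v be the set of all such vectors. Then

  Ω_Π holds iff 0 ∈ Σ_v J_v.  (1)

## 3 Exchange Conditions

Let uᵢ denote the unit vectors. Distance means ℓ₁-distance, and [a,b] is the smallest box containing a and b. A *step from a toward b* is a vector s = ±uᵢ such that a+s is closer to b than a is.

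**Definition 2.** Consider the following conditions on a finite set J ⊆ ℤ^E.

- **(J)** If a,b ∈ J and s is a step from a toward b, then a+s ∈ J, or a+s+t ∈ J for some step t from a+s toward b.
- **(F)** If a and a+uᵢ+uⱼ are in J, where i=j is allowed, then a+uᵢ ∈ J or a+uⱼ ∈ J.
- **(M)** If a,b ∈ J are at odd distance, then a+s ∈ J for some step s from a toward b.

The set J is *flow-like* if it satisfies (J) and (F), and *matching-like* if it satisfies (J) and (M).

A pair is *flow-like* if every J_v in every heap is flow-like. An identity-free pair is *matching-like* if J_v is matching-like for every object v without loops in every functional heap.

Condition (J) defines the jump systems of Bouchet and Cunningham. We use their theorem that a sum of sets satisfying (J) satisfies (J) [4]. Nonempty matching-like sets of 0/1 vectors are known as strong delta-matroids [5].

A *quota* is a record saying that exactly k outgoing edges have a name in a given set, or saying the same of incoming edges. A pair is *plain* if both its records are conjunctions of zero or more quotas, and no field occurs in two of these quotas with the same direction.

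**Definition 3.** A class of pairs is *admissible* if it contains all plain pairs and, together with (R₁,R₂) and (R₁′,R₂′), contains

1. the *case distinction* that acts as the first pair at objects satisfying a given unary predicate, and as the second pair elsewhere;
2. the *conjunction* (R₁∧R₁′, R₂∧R₂′), provided that the two pairs have no field in common.

**Theorem 4.** *For an admissible class 𝒫 the following are equivalent.*

1. *Every Π ∈ 𝒫 is flow-like.*
2. *For every Π ∈ 𝒫, the heaps violating Ω_Π are exactly the reducts of the finite models of some C² sentence with auxiliary predicates.*
3. *For every Π ∈ 𝒫, any two heaps that satisfy the same C² sentences agree on Ω_Π.*
4. *For every Π ∈ 𝒫, it is decidable whether a given C² sentence entails Ω_Π.*

**Theorem 5.** *For an admissible class 𝒫 of identity-free pairs the following are equivalent.*

1. *Every Π ∈ 𝒫 is matching-like.*
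2. *For every Π ∈ 𝒫, it is decidable whether a given identity-free sentence entails Ω_Π over functional heaps.*

We first collect some basic properties.

**Lemma 6.**

- *(a) Let J satisfy (J), let w ∈ {−1,0,1}^E, and suppose that a ∈ J does not minimize w·z over z ∈ J. Then J contains a+s or a+s+t, where s and t are signed unit vectors with w·s = −1 and w·t ≤ 0.*
- *(b) If J is flow-like, a,b ∈ J, and b has the larger coordinate sum, then a+uᵢ ∈ J∩[a,b] for some i. Every flow-like set is matching-like.*
- *(c) Flow-like sets are closed under negation, intersection with boxes, and sums.*

**Lemma 7.** *Consider a property of an object v that is defined by quantifying over sets of edges incident with v and evaluating records at v on such sets. One can compute an equivalent C² formula with one free variable.*

**Proposition 8.** *The flow-like pairs form an admissible class, and so do the identity-free matching-like pairs. Membership in either class is decidable.*

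Each theorem therefore identifies a unique largest admissible class with decidable entailment. The first of these classes covers much of the notation of [1].

**Proposition 9.** *Let each of R₁ and R₂ be the conjunction of a record and an inverse record in the sense of [1, Figure 3]. Then (R₁,true) is flow-like. So is (R₁,R₂), provided that all four constituents are closed and none of them lists a field name twice.*

**Example 10.** Two open inverse records can already violate (J). Take R₁ = card^{≥1}(~f ∧ A) and R₂ = card^{≥1}(~f ∧ B), which are equivalent to (A←f) ⊛ true and (B←f) ⊛ true. Let v have incoming edges 1, 2, 3 from objects in A∖B, A∩B and B∖A. Part 1 may receive {1}, {2}, {1,2} or {1,3}. Condition (J) fails when we move from {2} toward {1,3} by adding 3.

The table in Section 1 follows by examining the differences between consecutive elements of N. A difference of at least 3 violates (J). A difference of 2 violates (F). Adjacent differences 1 and 2, in either order, violate (M). If all differences are 1, the pair is flow-like, and if all are 2, it is matching-like.

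## 4 Eliminating Negated Overlays

**Approach.** An auxiliary predicate can guess a split, but we need a witness that *no* split exists. For flow-like pairs the witness is a weighting of the edges that each object can check in its own neighborhood. The following lemma supplies it. Its proof uses the idea of enlarging a box from Lovász's work on jump systems [7].

**Lemma 11.** *Let J ⊆ {−1,0,1}^E be nonempty and flow-like, with 0 ∉ J. There are p ∈ J and w ∈ {−1,0,1}^E such that w(i)p(i) ≥ 0 for all i, w·p = 1, and w·z ≥ 1 for all z ∈ J.*

**Proposition 12.** *Given a flow-like pair Π, one can compute a C² sentence as in Theorem 4(2).*

*Proof.* For each field use four auxiliary binary predicates. Two record the part chosen for an edge by its tail and by its head. They define a vector x_v for each object v. The other two define weights w ∈ {−1,0,1}^E. Put p = Σ_v x_v. The sentence says that some J_v is empty, or that both of the following hold:

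1. for every v we have x_v ∈ J_v, and no point of J_v within distance two of x_v has smaller weight;
2. w(i)p(i) ≥ 0 for every edge i, with strict inequality for some edge.

Emptiness of J_v and condition 1 are expressible in C² by Lemma 7. Condition 2 concerns one edge at a time.

Suppose that conditions 1 and 2 hold. By Lemma 6(a), each x_v minimizes w over J_v. Hence p minimizes w over Σ_v J_v. Since w·p > 0, the overlay fails by (1).

Conversely, suppose that the overlay fails and all J_v are nonempty. Their sum is flow-like by Lemma 6(c). Take p and w from Lemma 11, and write p = Σ_v x_v with x_v ∈ J_v. Each x_v minimizes w over J_v, so both conditions hold. ∎

**Corollary 13.** *Satisfiability is decidable for sentences built with ∧, ∨ and ⊛ from C² sentences and negations of flow-like overlays. For a fixed flow-like Π, entailment of Ω_Π from a C² sentence is in coNEXPTIME.*

*Proof.* Replace each negated overlay using Proposition 12, with new auxiliary predicates for each occurrence. Translate each remaining ⊛ by introducing two copies of every field, as in [1, Section 8.2]. Then apply [3]. ∎

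Lemma 11 also shows that a split exists whenever 0 lies in the convex hull of Σ_v J_v. An averaging argument then gives the following.

**Proposition 14.** *If Π is flow-like, then heaps that satisfy the same C² sentences agree on Ω_Π.*

We have now obtained the implications 1⇒2⇒4 and 1⇒3 of Theorem 4.

## 5 Pairs That Are Not Flow-Like

### 5.1 Signals and Gadgets

In our constructions every object carries a fresh unary predicate, its *role*. The role selects a pair by case distinction.

An end is *free* if the pair at its object does not constrain it. A *signal* is a free end together with a number p ∈ {1,2}. It is *on* when its edge lies in part p. It is *positive* if it is a head with p=1 or a tail with p=2, and *negative* otherwise. Changing p *negates* the signal and reverses its sign. Plain pairs provide three operations.

- **Relay.** To move a signal from an object q to an object q′, possibly equal to q, add an edge with a fresh name between them. Orient it so that its end at q has the same direction as the signal. Require that exactly one of these two ends be in part 1. The other end of the new edge gives a signal with the same sign and truth value as before. Each relay exchanges heads and tails.
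- **Gate.** To require that exactly k of some signals *of equal sign* be on, relay them until all are heads at one object. They then have the same p, so a quota in part p suffices. Gates can fix the value of a signal. After one negation, they can also equate two signals of opposite signs.
- **Switch.** The two ends of a fresh edge give signals z and z̄, of which exactly one is on. We can make both positive or both negative.

Now let a,b ∈ J_v for a pair Π. Copy v, its neighbors, their unary predicates, and the edges incident with v. Let Π govern the copy of v, which we call the *center*. At the neighbors, fix every edge on which a and b agree to that value.

Each remaining non-loop edge gives a signal at a neighbor, which is on when the edge takes its value in b. The sign of this signal is the sign of b−a in that coordinate. The possible states of this *star* are exactly the points of J_v∩[a,b].

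A *gadget* consists of stars connected by the operations above, so that adjacency between distinct objects forms a tree.

**Lemma 15.**

- *(a) If J_v violates (F), there is a* twin*: a gadget with two positive outputs whose possible states are exactly "both off" and "both on".*
- *(b) If J_v violates (J), then for each n ≥ 1 there is a* fork*: a gadget with a trigger signal and n outputs, the outputs having equal sign. These signals can be all off or all on. If the trigger is on, then all outputs are on.*
- *(c) If J_v satisfies (J) and violates (M), there is a* triple*: a gadget with three positive outputs. They can be all off or all on, and it is impossible that exactly one is on.*

Extracting fan-out from a failure of (J), as in (b), is an idea of Feder [8].

### 5.2 Testing Commutation

**Proposition 16.** *If an admissible class contains a pair Π that is not flow-like, then it contains a pair Π′ that violates conditions 3 and 4 of Theorem 4.*

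*Proof.* Take a twin or a fork with two outputs j and k. Call the object holding j the *root*. Relay k along the tree to the root, with each new edge parallel to an existing one. When this route passes through a center it uses only fresh names, so the center is governed by the conjunction of Π and a plain pair.

Given permutations H and V of a finite nonempty set G, build a heap e(G,H,V) as follows. Take one copy of the gadget for each g ∈ G, and identify g with the root of its copy. Relay j_g along H, V, H⁻¹ and V⁻¹, using four fresh fields. It arrives at

  π(g) = V⁻¹H⁻¹VH(g).

At each root g, use loops to add a switch z_g, z̄_g of the same sign as the outputs, and the gate

  exactly one of j_{π⁻¹(g)}, k_g, z_g is on.  (2)

Finally add one object, the *hub*, with a single gate. For twins it requires that exactly two of the signals z̄_g be on. For forks it requires that exactly one trigger be on. The roles and their pairs do not depend on G, H or V. They define a single pair Π′ in the class.

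We claim that

  e(G,H,V) satisfies Ω_{Π′} iff HV ≠ VH.  (3)

Suppose that π is the identity. By (2), j_g and k_g are never both on. For twins both are therefore off, so every z̄_g is off. For forks every trigger is off. In either case the gate at the hub fails.

Suppose instead that π(g) ≠ g. Turn the gadget at g on and all others off. Turn z off at g and at π(g), and on elsewhere. All gates are satisfied, which proves (3).

The heaps e(G,H,V) are, up to isomorphism, the finite models of a C² sentence φ₀. It says the following.

- The roles partition the heap and determine the other unary predicates. There is exactly one hub and at least one root.
- For roles adjacent in the tree, one chosen field is a bijection between them, and the other prescribed edges between them run parallel to it.
- H and V permute the roots, and the four relay fields coincide with them or their inverses.
- The prescribed loops and hub edges are present, and there are no other edges.

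Because the gadget is a tree, the bijections divide the objects other than the hub into disjoint copies of it.

Given a finite set of Wang tiles, extend φ₀ to a sentence φ that assigns a tile to each root, with matching colors along H and V. By (3), φ fails to entail Ω_{Π′} iff some finite set with commuting permutations has such an assignment.

An assignment of this kind yields a doubly periodic tiling of the plane, by placing the tile of HᵐVⁿ(g) at (m,n). Conversely, a doubly periodic tiling yields an assignment on a torus. The existence of a doubly periodic tiling is undecidable [9], so condition 4 fails.

For condition 3, take two groups of order 27. The first is (ℤ/3)³ with two independent elements. The second is the Heisenberg group modulo 3 with its two standard generators. Let H and V be right multiplication by the chosen elements.

In both cases g, Hg, H⁻¹g, Vg and V⁻¹g are distinct. Hence the number of objects that stand in a given atomic relation to an object depends only on the role of that object, and is the same in both heaps. Induction on formulas shows that the two heaps satisfy the same C² sentences. By (3), only the second satisfies Ω_{Π′}. ∎

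This completes the proof of Theorem 4.

## 6 Overlays without Identities

The preceding reduction relies on edges that run parallel to other edges, which identity-free sentences cannot enforce. In this section all heaps are functional and all formulas are identity-free.

### 6.1 Deciding Matching-Like Overlays

Let D_v be the family of sets X of ends at v such that R₁ holds when v has just the ends in X, and R₂ holds when v has just the other ends. A loop contributes two separate ends. The overlay holds iff one can choose sets X_v ∈ D_v whose union contains an even number of the ends of each edge.

Up to signs, D_v is the set of local choices of an object without loops in another functional heap. So if Π is matching-like, then so is each D_v.

We need a parity obstruction in the style of Tutte's matching theorem. Its proof shrinks blossoms, as in the algorithm of Kazda, Kolmogorov and Rolínek [10]. We use the lemma only as a tool and make no claim of priority for it.

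**Lemma 17.** *Let all D_v be nonempty and matching-like. The overlay fails iff there are pairwise disjoint edge sets C₁,…,C_t and bits c_v(j) such that Σ_v c_v(j) is odd for each j and*

  *Σ_v r_v < t.*

*Here r_v is the maximum, over X ∈ D_v, of the number of j for which the number of ends of C_j in X differs in parity from c_v(j).*

**Approach.** Cut every edge in two, and collect the ends of C_j at v into a *bundle*. The obstruction survives any reconnection of compatible ends within each C_j. It also survives an exchange of similar bundles between objects. The existence of a counterexample therefore depends only on finitely many counts, and it is expressible in Presburger arithmetic.

**Proposition 18.** *Given an identity-free matching-like pair Π and an identity-free sentence φ, one can decide whether φ entails Ω_Π over functional heaps.*

### 6.2 Pairs That Are Not Matching-Like

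**Proposition 19.** *If an admissible class of identity-free pairs contains a pair that is not matching-like, then it violates condition 2 of Theorem 5.*

*Proof.* Lemma 15 gives a triple or a fork with three outputs. Call this gadget a *link*. Since the pair is identity-free, we may assume that each star has no loops and has a separate neighbor for each edge. We give relays and switches their own objects, so no gadget has loops or parallel edges.

A *junction* has any number of inputs and m outputs, all of the same sign as the outputs of a link. It consists of switches z, z̄ and bᵢ, b̄ᵢ for 1 ≤ i ≤ m, and two gates:

- exactly one of the inputs and z is on;
- exactly m of z̄, b̄₁,…,b̄_m are on.

Its outputs are the bᵢ. A junction thus permits exactly the states with equally many inputs and outputs on, and at most one of each. Each input is the head of an edge whose tail lies in the sending gadget, so all fields are functional.

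We use one hub and any number of gadgets of four kinds.

- A *configuration* is a junction with one output.
- A *token* t is a junction with one output, sent to a configuration own(t).
- A *move* m is a junction with two outputs, sent to configurations src(m) and tgt(m).
- A link ℓ sends its outputs to a move mv(ℓ) and to tokens left(ℓ) and right(ℓ).

For triples, the hub requires that exactly three outputs of configurations be on. For forks, these outputs stay free, and the hub requires that exactly one trigger be on. This defines a fixed pair Π′ in the class.

An identity-free sentence can describe these heaps by giving the number of edges of each name between an object and each role. Since the gadgets are trees, this divides the objects into copies of them. The sentence can also attach finitely many labels to gadgets, by unary predicates that are constant on each copy. It can compare the labels of connected gadgets and count inputs with a given label.

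Label all gadgets even or odd, so as to enforce the following for each link ℓ. The configurations src(mv(ℓ)) and own(left(ℓ)) have one parity, and tgt(mv(ℓ)) and own(right(ℓ)) have the other. Call ℓ *correct* if

  src(mv(ℓ)) = own(left(ℓ)) and tgt(mv(ℓ)) = own(right(ℓ)).

We claim that Ω_{Π′} holds iff some link is incorrect.

The outputs of an incorrect link can be routed to three distinct configurations: the owners of its two tokens, and a source or target of its move that differs from both. Turn this link on, turn the others off, and follow these routes. All gates are then satisfied.

Conversely, suppose that the overlay holds. For forks, the triggered link has all three outputs on. For triples, the junctions and the hub ensure that exactly three link outputs are on in total. No link has exactly one on, so again one link has all three on. These three signals reach distinct configurations, since each configuration accepts at most one. A correct link can reach only two configurations. This proves the claim.

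Now take a two-counter machine whose transitions increment a counter, decrement it, or test it for zero. It is undecidable whether such a machine reaches a final state from its initial state with empty counters [12]. Add the following requirements to the sentence.

1. Each move is labelled with a transition, and its source and target carry the corresponding states. Each configuration is the source of at most one move and the target of at most one. It is labelled with the transitions of these moves.
2. Every configuration with a non-final state is a source. Some configuration has the initial state, is not a target, and owns no token.
3. Each token belongs to a counter and may be marked *new*, *last*, or both. It is the right token of exactly one link if it is not new, and of none otherwise. It is the left token of exactly one link if it is not last, and of none otherwise. The two tokens of a link belong to the same counter.
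4. A configuration entered by an increment owns exactly one new token, which belongs to that counter. One entered by another transition owns no new token. The same holds for last tokens and configurations left by a decrement or by another transition.
5. A configuration left by a zero test owns no token of the tested counter.

A run that reaches a final state gives a model in which all links are correct. We mark every token of its final configuration as last.

Conversely, take a model in which all links are correct, and follow the moves from the configuration given by requirement 2. No configuration repeats, so we reach a final state. For each move from c to c′, its links form a counter-preserving bijection between the non-last tokens of c and the non-new tokens of c′. The numbers of tokens therefore describe a run of the machine.

Thus the sentence fails to entail Ω_{Π′} iff the machine reaches a final state. ∎

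Propositions 18 and 19 prove Theorem 5.

## 7 Further Remarks

**Classes and single pairs.** The theorems classify admissible classes. A pair that violates an exchange condition can be harmless in isolation. For example, the first pair of Example 10 constrains each edge at one end only, so its overlay is equivalent to a C² sentence. Undecidability arises when it is combined with quotas at other objects.

**Evaluation and entailment.** Neither boundary is the boundary of polynomial-time evaluation. For N = {0,2,3}, evaluating the overlay of Proposition 19 on a given heap is a general factor problem in which no degree set has a gap of two consecutive values. Such problems are solvable in polynomial time [13]. Entailment of this overlay is nevertheless undecidable.

**Scope.** We do not treat infinite heaps, splittable unary predicates, or the acyclicity constraints of role analysis. We claim no complexity bound for Proposition 18.

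## 8 Further Related Work

The closest results are those of [1] and [2] described in Section 1. The undecidability proof in [2] uses nested spatial conjunctions to simulate second-order quantifiers. Our reductions use one fixed overlay, and apply to every failure of the relevant exchange condition.

Entailment for overlaid data structures has been shown decidable in separation logics with list predicates [14] and with more general inductive definitions [15]. There the overlaid structures are distinguished by the fields they use. In our overlays both parts may compete for the edges of the same field, and the heaps are not generated by inductive definitions.

Several of our methods have precedents. Dual solutions serve as locally checkable proofs for bipartite matching in [16]. The connection between linear relaxations and invariance under color refinement is developed for constraint satisfaction in [17]. Presburger descriptions of graphs with prescribed degrees are used for C² in [18]. The transfer of counter values by bijections in Section 6.2 resembles the undecidability proof for C² with two equivalence relations [19]. The works [8], [10] and [13] concern the complexity of finding a split in one given graph, whereas we ask whether every model of a sentence has one.

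## 9 Conclusions

For admissible classes of record pairs over finite heaps, decidability of entailment is determined by how the records split at a single object. With C² premises, the largest decidable class consists of the flow-like pairs. With functional fields and identity-free formulas, it consists of the matching-like pairs. In both settings one can decide whether a given pair belongs to the class.

## A Appendix: Remaining Proofs

**Proof of Lemma 6.**

(a) Choose b ∈ J closest to a among the points with w·b < w·a. If a step from b toward a had weight −1, then (J) would give a closer point of weight at most w·b. So every step from a toward b has weight at most 0, and some such step s has weight −1. Apply (J) to a, b and s.

(b) Conditions (J) and (F) are clearly preserved by negation and by intersection with a box. Apply (a) to J∩[a,b] with w = (−1,…,−1). We obtain a point a+uᵢ or a+uᵢ+uⱼ, and in the second case we apply (F). Points at odd distance have different coordinate sums, so (M) follows by applying this to J or to −J.

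(c) It remains to treat a sum J = Σ_v J_v. Condition (J) holds by [4]. Suppose that a and a+uᵢ+uⱼ are in J, while a+uᵢ and a+uⱼ are not. Choose decompositions a = Σx_v and a+uᵢ+uⱼ = Σy_v that minimize Σ‖x_v−y_v‖.

For some v, the vector y_v has a larger coordinate sum than x_v. By (b) we can replace this x_v by some x_v+u_k ∈ J_v that is closer to y_v. Call the new family x′. Its sum is a+u_k, so k ∉ {i,j}.

The set J′ = Σ_v (J_v∩[x′_v,y_v]) satisfies (J) and contains both a+u_k and a+uᵢ+uⱼ. Applying (J) to the step −u_k shows that J′ contains a, a+uᵢ or a+uⱼ. The last two are excluded. The first gives a decomposition of a that is closer to y than x is, a contradiction. ∎

**Proof of Lemma 7.** Regard the heap as a structure with the unary predicates A(y), f(v,y), f(y,v) and y=v. A set of edges incident with v is encoded by a tuple of subsets of this structure. The property is therefore expressible in monadic second-order logic with equality and unary predicates only.

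By the classical elimination theorem [6], such a sentence is effectively equivalent to a boolean combination of sentences ∃^{≥k}y.P with P quantifier-free. Replacing v by x gives the required formula. The depth-one elimination of [1] is an instance of the same phenomenon. ∎

**Proof of Propositions 8 and 9.** Let an *interval set* consist of the 0/1 vectors that have prescribed values in some coordinates and whose coordinate sum lies in a given interval. Interval sets are flow-like.

Temporarily give loops coordinates as well, with tails contributing +1 and heads contributing −1. Suppose that the tails at v and the heads at v are constrained separately, each by a flow-like set. Then J_v is the sum of these two sets, intersected with the box in which the loop coordinates are zero. It is flow-like by Lemma 6(c). This observation covers three cases.

- For a plain pair, each quota gives an interval set or its negation, and the unconstrained ends give a box.
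- For (R₁,true) in Proposition 9, each field or multifield gives an interval set. Spatial conjunction takes their sum and intersects it with the unit box. The conjunct true gives a box. Slots are symmetric.
- For two closed records without repeated names, each name is constrained separately. Each edge is permitted in both parts, in one, or in neither, and the number of edges in part 1 must lie in an interval. This gives an interval set or the empty set. Inverse records are symmetric.

Conjunction of pairs adds sets supported on disjoint coordinates. Case distinction adds a box on the unused names. Both operations preserve (J) and (F). They also preserve (M), since points at odd distance in a product are at odd distance in one factor. Hence both classes are admissible.

By Lemma 7, each of (J), (F) and (M) for J_x is expressed by a C² formula in x. Functionality and the absence of loops at x are also expressible. Membership in either class thus reduces to finite validity in C². ∎

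**Proof of Lemma 11.** Choose a maximal box B = ∏Bᵢ disjoint from J, subject to 0 ∈ Bᵢ ⊆ {−1,0,1}. Since J is nonempty, some Bᵢ omits a value. For each omitted value σ of Bᵢ, maximality gives a point of J with coordinate i equal to σ and all other coordinates within B. Call any such point a *witness for i*.

First, no Bᵢ equals {0}. Otherwise take witnesses p and q for i with p(i)=1 and q(i)=−1. The point p−uᵢ lies in B. It stays in B after any further step toward q other than −uᵢ. So (J) gives p−2uᵢ ∈ J. Then (F) gives p−uᵢ ∈ J, a contradiction.

Let w(i) be the value omitted from Bᵢ, or 0 if there is none. Thus B consists of the z with w(i)z(i) ≤ 0 for all i.

Second, a witness p for i has p(j)=0 whenever j ≠ i and w(j) ≠ 0. Otherwise p(j) = −w(j). Take a witness q for j, and step from p toward q in coordinate i. The result lies in B. It stays in B after any further step toward q, since a step in coordinate j only reaches 0. This contradicts (J). Hence every witness p satisfies w·p = 1 and w(j)p(j) ≥ 0 for all j.

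Third, a witness p for i minimizes w over J. Otherwise Lemma 6(a) gives p′ ∈ J with w·p′ ≤ 0 and w(j)p′(j) ≤ w(j)p(j) for all j. All coordinates of p′ other than i are within B. Since p′ ∉ B, it is a witness for i. So w·p′ = 1, a contradiction. ∎

**Proof of Proposition 14.** Let e and e′ satisfy the same C² sentences, and fix a split witnessing Ω_Π in e. The *color* of an object is the set of C² formulas in one free variable that it satisfies. Only finitely many colors occur in the two heaps, so each is distinguished from the others by a formula. Hence every color of e′ occurs in e. Moreover, objects of the same color have isomorphic neighborhoods, where a neighborhood consists of the incident edges and the colored neighbors.

The *kind* of a non-loop edge consists of its name, the colors of its endpoints, and the names and directions of all edges between them. Let ρ(κ) be the fraction of edges of kind κ in e that lie in part 1.

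For an object v′ of e′, choose uniformly an object v of e with the same color. Then choose uniformly an isomorphism between their neighborhoods. Transporting the split gives a random point of J_{v′}.

An edge of kind κ at v′ corresponds to a uniformly distributed edge of kind κ in e. It is therefore put in part 1 with probability ρ(κ), whether v′ is its tail or its head. So the expectations of the random points sum to 0. Thus 0 lies in the convex hull of Σ J_{v′}. By Lemmas 6(c) and 11, it lies in Σ J_{v′} itself. ∎

**Proof of Lemma 15.**

(a) Take the star for points a and a+uᵢ+uⱼ that violate (F). Here i ≠ j, because each coordinate of J_v takes at most two consecutive values.

(b) Take a violation a, b, s of (J), with b closest to a. Let i be the signal for the coordinate of s. Any other point of J_v∩[a,b] with i on would give a closer violation. So if i is on, then all signals of the star are on. Also a and b are at distance at least three. Choose two further signals j and k, and leave the others free.

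Connect one copy of this star to a second copy, with signals i′, j′, k′, through an intermediate copy with signals i″, j″, k″. Use the gates "exactly one of k, k″" and "exactly one of i″, i′". Each gate joins two signals of equal sign.

If i is on, then k is on, so k″ is off, so i″ is off, so i′ is on. Both outer copies can be entirely on, with the intermediate copy entirely off, and conversely. Chain n outer copies in this way. The trigger is the first signal i, and the outputs are the signals j of the outer copies.

(c) Take a violation a, b of (M) at minimum distance. This distance is at least three. By minimality, b is the only point of J_v∩[a,b] at odd distance from a.

By (J), there is a point a′ ∈ J_v∩[a,b] at distance two from a. If a and b were at distance greater than three, then a′, b would be a closer violation. So the star has three signals, and it is impossible that exactly one is on.

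By Lemma 6(b), J_v violates (F), so twins exist. Equate each negative signal with one output of a new twin, and use the other output in its place. ∎

**Proof of Lemma 17.** Suppose that a split exists. It uses an even number of ends from each C_j, whereas Σ_v c_v(j) is odd. So for each j some object has a parity mismatch, and Σ r_v ≥ t. We now prove the converse, assuming that no split exists.

*Even families.* Write + for symmetric difference. Call a family of sets *even* if all its members have even size and it has the following exchange property: for members α, β and i ∈ α+β, there is j ∈ α+β with j ≠ i such that α+i+j is a member.

Adding a new element ∗_v to each odd-sized member of D_v gives an even family (compare [5]). Indeed, exchange at ∗_v is (M). For another element i, condition (J) gives either the required j or a member α+i of D_v. In the latter case, take j = ∗_v if α and β are at odd distance in D_v. Otherwise apply (M) to α+i and β.

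Given a partition of the ground set, *merge* a family by replacing each member with the set of classes that it meets in an odd number of elements. Merging preserves evenness. To see this, take images ᾱ, β̄ and a class K ∈ ᾱ+β̄. Choose preimages α, β at minimum distance, and exchange from α toward β at an element of K.

While the current image is ᾱ+K+K′ with K′ ∉ ᾱ+β̄, exchange toward β at an element of K′. Each exchange reduces the distance to β, so by minimality the image ᾱ never recurs. The process therefore ends with K′ ∈ ᾱ+β̄ and K′ ≠ K, as required.

*A coarsest partition.* Merge the two ends of each edge, and merge all the ∗_v into one class. No selection of one member from each family has sum ∅. Continue merging classes for as long as this remains true.

Number the final classes 0,…,t, with the ∗_v in class 0. Then t ≥ 1, since with a single class every sum is ∅. Classes 1,…,t are our edge sets C_j. From now on, D_v denotes the merged even family.

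View a selection as a 0/1 matrix with a row for each object and a column for each class. Every selection has a positive even number of *odd columns*, that is, columns with odd sum. Call a selection *tight* if it has exactly two. Since no further merge is possible, any two columns are the odd columns of some tight selection.

If selections x and z differ at the entry (v,i), exchange in row v flips this entry and one other entry in which they differ. Call this *pushing* x toward z at (v,i). If x is tight and column i is odd, the second entry cannot lie in the other odd column, so the result is tight.

*Claim.* Two tight selections in which column s is odd agree on column s.

Suppose not. Choose a counterexample x, y whose set Δ of differing entries is as small as possible. Let a be the other odd column of x. If Δ met column a, pushing x toward y there would give a smaller counterexample. So a is odd in y as well. In particular:

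  (†) the two selections of a minimum counterexample have the same odd columns.

Let B be the set of columns met by Δ, so that a ∉ B. We show that there are no v and j ∈ B with x_v+a+j ∈ D_v. Such a change would give a tight selection x′ with odd columns s and j, and with column s unchanged.

- If (v,j) ∈ Δ, then x′ and y differ in |Δ| entries, contradicting (†).
- Otherwise push x′ toward y at an entry (u,j) ∈ Δ, where necessarily u ≠ v. The result differs from y in |Δ| entries, and its odd columns are s and another column of B. This again contradicts (†).

By symmetry, the same statement holds for y.

Each row of Δ has even size, so |B| ≥ 2. Take a tight selection z with both odd columns in B. Among the counterexamples with this s and this Δ, choose one with x closest to z. Column a is odd in x and even in z. So we can push x toward z, replacing some x_v by x_v+a+b. By the preceding paragraph, b ∉ B.

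Now exchange from y_v toward x_v+a+b at a. This gives y_v+a+j ∈ D_v with j ∈ B∪{b}, and hence j = b. Flipping (v,a) and (v,b) in both x and y thus gives a counterexample with the same s and Δ that is closer to z. This contradiction proves the claim.

*The obstruction.* For 1 ≤ j ≤ t, let c(j) be the value of column j in the tight selections in which it is odd. Fix a tight selection x with odd columns 0 and 1. Its column 1 equals c(1).

For k ≥ 2, push x toward a tight selection with odd columns 0 and k. Always push in the odd column other than 0, and stop when that column is k. Only the last push changes column k. So column k of x differs from c(k) in exactly one entry. Altogether, x differs from c in t−1 entries of columns 1,…,t.

It remains to show that each x_v is as far from c_v on these columns as any member of D_v. Suppose not. Lemma 6(a) gives x_v+p+q ∈ D_v, where p ≥ 1, the entry (v,p) of x agrees with c, and either q=0 or the entry (v,q) agrees with c. Let y be the resulting selection. Its odd columns are {0,1}+{p,q}. Each of p and q that is at least 2 is an odd column of y that differs from c.

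If y is tight, this contradicts the claim. Otherwise y has four odd columns 0, 1, p, q. Push y toward a tight selection with odd columns p and q. Start in column 0, and follow the moving odd column until it falls on 1, p or q. The result is tight, and one of the columns p, q is still odd and unchanged. This also contradicts the claim.

Hence Σ r_v = t−1. ∎

**Proof of Proposition 18.** The *type* of an object is the set of its unary predicates. The *sort* of an end consists of its direction, the name of its edge, and the types of both endpoints. Let k ≥ 1 bound all counting constants in φ and Π. The truth of each record depends only on the type of the object and on its numbers of ends of each sort, truncated at k.

A *bundle* is a finite, possibly empty, set of ends with a label 0, 1 or *free*. Its *shape* records the label and, for each sort, the number of ends if this number is at most 2k. For a larger number, the shape records only that it is large, together with its parity. There are finitely many shapes.

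The *outcome* of a subset X of a bundle records the parity of |X|. It also records, for each sort, the numbers of ends inside and outside X, truncated at k.

The possible outcomes depend only on the shape. Indeed, suppose that a sort occurs n times in one bundle and n′ times in another, where n,n′ > 2k have equal parity. A subset with fewer than k elements is imitated by one of the same size. A subset that omits fewer than k elements is imitated by one that omits equally many. Any other subset is imitated by one of size k or k+1.

Describe an object by its type and the vector m counting its bundles of each shape. We allow only sorts consistent with its type, and at most one tail of each name. Let ε = 1 if D_v is empty, and ε = 0 otherwise. Let r be the maximum, over X ∈ D_v, of the number of non-free bundles that X meets with a parity different from their label. Put r = 0 if D_v is empty. Let h list the truth values, as 0 or 1, of the records in φ.

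The set O of all vectors (m,r,ε,h,1) is effectively Presburger-definable. To express a choice of X, quantify over the number of bundles of each shape that have each outcome.

Call a family of bundles *balanced* if it has equally many tails and heads for each edge name and each pair of endpoint types. Let K₀ be the set of shape counts of balanced families of free bundles. Let K be the set of vectors (m,1), where m is the shape count of a balanced family of non-free bundles with an odd number of labels 1.

Both sets are Presburger-definable. For each sort, the total number of ends is the minimum allowed by the shapes plus an even surplus. The surplus may be positive only if some bundle is large in that sort.

Presburger-definable sets are effectively the semilinear sets [11]. So the finite sums of elements of such a set form an effectively Presburger-definable set. We can therefore decide whether there are

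- a sum (m,r,ε,h,n) of elements of O, with n ≥ 1,
- a sum (m′,t) of zero or more elements of K, and
- a vector m₀ ∈ K₀,

such that m = m′+m₀, the counts h satisfy φ, and ε > 0 or r < t. We show that these exist iff φ does not entail Ω_Π.

Suppose that a functional heap satisfies φ and violates Ω_Π. If some D_v is empty, put the ends at each object into one free bundle. Otherwise apply Lemma 17. The ends of C_j at v form a bundle labelled c_v(j), and the remaining ends at v form a free bundle. In both cases we obtain the required vectors.

Conversely, suppose that the vectors exist. Take the t+1 balanced families, and distribute their bundles among the n objects according to shape. Within each family, pair the tails with compatible heads. Each object has at most one tail of each name, so no edge is duplicated, and we obtain a functional heap. It satisfies φ.

If ε > 0, some object has no local choice, so the overlay fails. Otherwise r < t. A split would use an even number of ends from each of the t non-free families, while the labels of each family have odd sum. It would thus cause at least t mismatches, but the objects allow at most r in total. Hence the overlay fails. ∎
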